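# Exponential Gains in the Local Diversity of Condorcet Domains: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain of preferences is $(k,s)$-abundant if it induces at least $s$ orders on every set of $k$ alternatives. Black's single-peaked domain achieves $s=2^{k-1}$. Karpov, Markström, Riis and Zhou proved that no Condorcet domain does better once the number $n$ of alternatives is large enough in terms of $k$.

We determine how small $k$ can be, as a power of $n$, if Black's domain is to be beaten by an exponential factor. For every $\varepsilon>0$ and all large $n$ we construct a Condorcet domain which is $(k,(2+c)^k)$-abundant for all $n^{1/2+\varepsilon}\le k\le n$, where $c=c(\varepsilon)>0$. The exponent $1/2$ is optimal: if $k$ is large and $n\ge k^{2+\varepsilon}$, every Condorcet domain induces at most $(2+\varepsilon)^k$ orders on some set of $k$ alternatives.

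## 1 Introduction

Majority voting among an odd number of voters is transitive when their preferences come from a Condorcet domain. How much variety of opinion does this leave room for? The single-peaked domain of Black (1948) has $2^{n-1}$ orders on $n$ alternatives, and Fishburn (1997) showed that exponentially larger Condorcet domains exist. A recent construction gives at least $0.2029\cdot 2.2348^n$ orders (Karpov et al., 2026b), and Raz (2000) proved an exponential upper bound.

Karpov et al. (2024) proposed to judge a domain by its least diverse restriction to $k$ alternatives, a measure which they call abundance. Here Black's domain, with $2^{k-1}$ orders on every $k$-set, is much harder to beat. They deduced from the hypergraph Ramsey theorem that it is optimal for all $n$ from some number $R_s(k)$ on. They also showed that the alternating and set-alternating domains lose their whole advantage as soon as $k<n/2$. Similarly, the large domains found by Karpov et al. (2026a) for $9\le n\le20$ only match Black's domain for $k=4,5$.

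In this paper we ask for which $k$ an exponential advantage can be kept on every $k$-set. We show that this is possible for $k\ge n^{1/2+\varepsilon}$ (Theorem 1) and impossible for $n\ge k^{2+\varepsilon}$ (Theorem 2), where $\varepsilon>0$ is fixed and $k$ is large. The second result covers all Condorcet domains. Both results concern the exponential growth rate, and they do not determine $R_s(k)$.

Our construction places the alternatives on a square grid and sweeps the grid in many directions, using a different random domain in each direction. It builds on Fishburn's replacement scheme and on the link between Condorcet domains and line arrangements (Galambos and Reiner, 2008; Danilov et al., 2012). For the converse we show that every Condorcet domain is, in a weak sense, two-dimensional. This yields small clusters of alternatives that tend to stay together, as in the theory of low crossing numbers of Chazelle and Welzl (1989).

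Section 2 fixes notation and collects basic facts. Section 3 gives the construction. Section 4 finds the clusters, and Section 5 counts the orders on a random union of clusters. Section 6 concludes.

## 2 Background and Notation

A *domain* $D$ is a set of linear orders on $X=[n]$, written as words with the best alternative first. We use "precedes" and "follows" for positions in a word, and $<$ for the natural order. The restriction of $D$ to $A\subseteq X$ is $D(A)$. The domain is *$(k,s)$-abundant* if $|D(A)|\ge s$ whenever $|A|=k$. Logarithms have base 2.

A domain is *Condorcet* if no triple carries three orders of the form $xyz$, $yzx$, $zxy$. In particular, a triple carries at most four orders. Equivalently, every triple satisfies a *never condition* $iNj$: its $i$th smallest member is never in position $j$ (Sen, 1966). A domain is *unitary* if it contains $e=12\dots n$. The possible conditions are then $1N3$, $2N3$, $2N1$, $3N1$, $1N2$ and $3N2$.

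Besides Ramsey's theorem and the minimax theorem, we use two published results.

- **Raz (2000).** There is an absolute constant $C\ge2$ such that every Condorcet domain on $n$ alternatives has at most $C^n$ orders.
- **McDiarmid (1989).** If $Y$ is a function of $k$ independent variables, and changing one variable changes $Y$ by at most 1, then $\Pr(Y\le \mathbb EY-\lambda)\le\exp(-2\lambda^2/k)$ for $\lambda>0$.

A maximal Condorcet domain contains the majority order of any three of its members (Puppe and Slinko, 2019). We need two standard consequences. An *inversion* of an order is a pair on which it disagrees with $e$. An order is *between* $\sigma$ and $\sigma'$ if it makes every comparison on which they agree.

**Proposition 1.** *Let $D$ be a maximal unitary Condorcet domain.*

1. *Every $\tau\in D(S)$ has an extension $\pi(\tau)\in D$ whose inversions are inversions of every extension of $\tau$ in $D$.*
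2. *Suppose that $w$ precedes $x$ in $\sigma\in D$ and follows $x$ in $\sigma'\in D$. Then there are $\tau,\tau'\in D$ between $\sigma$ and $\sigma'$ such that $w$ precedes $x$ in $\tau$ and follows $x$ in $\tau'$, with the following property. On the set of pairs where $\tau$ and $\tau'$ differ, each order in $D$ agrees entirely with $\tau$ or entirely with $\tau'$.*

*Proof.* The majority order of $e$ and two extensions is an extension whose inversions are their common inversions. This gives point 1.

For point 2, choose $\tau,\tau'$ between $\sigma$ and $\sigma'$, ordering $w,x$ as required and differing on as few pairs as possible. For any $\pi\in D$, minimality forces the majority order of $\tau,\tau',\pi$ to be $\tau$ or $\tau'$. ∎

Colour each triple of a unitary Condorcet domain by a never condition that it satisfies, using $1N2$ or $3N2$ only if no other is available. A set is *homogeneous* if all its triples have the same colour. It is a *caterpillar* if this colour is $1N2$ or $3N2$, and *peak-pit* otherwise. In a caterpillar we regard smaller elements as further *out* if the colour is $1N2$, and larger elements as further out if it is $3N2$.

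The next facts are elementary. The first goes back to Raynaud (1981).

**Proposition 2.** *Let $\Omega$ be homogeneous.*

1. *A subset of $\Omega$ of size $s\geq1$ carries at most $2^{s-1}$ orders.*
2. *Every order in $D(\Omega)$ is a union of two monotone subsequences.*
3. *If $\Omega$ is peak-pit and $P$ is an initial segment of an order in $D$, then membership in $P$ changes at most three times as we go through $\Omega$ in the natural order.*
4. *If $\Omega$ is a caterpillar, each triple carries exactly the four orders in which its outermost member is not in the middle. Thus, in each order, an element precedes all elements further in or follows all of them.*

*Proof.* Under $iN3$ at most two alternatives can be last, and under $iN1$ at most two can be first. In a caterpillar the outermost alternative is first or last. Point 1 follows by induction.

The conditions $1N3$ and $3N1$ exclude decreasing triples, so each order is a union of two increasing subsequences. Under $2N3$, split the alternatives into those smaller and those larger than the first one. Under $2N1$, use the last one. In a caterpillar, split the word at the innermost element. This proves point 2.

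The four peak-pit conditions respectively forbid the membership patterns $011$, $101$, $010$ and $001$. Both $01010$ and $10101$ contain all four, which proves point 3.

Finally, any three of the four orders in point 4 satisfy a peak-pit condition, so all four must occur. ∎

## 3 Domains with high local diversity

**Theorem 1.** *For every $\varepsilon>0$ there is $c>0$ such that, for all sufficiently large $n$, some Condorcet domain on $n$ alternatives is $(k,(2+c)^k)$-abundant for every $k$ with $n^{1/2+\varepsilon}\le k\le n$.*

We first build random domains on a line which give a gain, in expectation, on any fixed large set. We then combine enough independent copies to deal with all sets at once.

### 3.1 Domains on a line

Fishburn's domain on four alternatives is
$$F=\{1234,\,2134,\,1243,\,2143,\,2413,\,4213,\,2431,\,4231,\,4321\}.$$
It satisfies $2N3$ on the triples $123,124$ and $2N1$ on $134,234$. It has two orders on every pair and four on every triple.

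Fix an integer $K\ge 9$. For large $d$ put $N=K^d$ and $Q=8^d$. View $[N]$ as the leaves, from left to right, of the complete $K$-ary tree of depth $d$.

**Definition 1.** A *split* $s$ is a partition of $[K]$ into four non-empty intervals. It divides the children of every inner node into four groups. Join the children in each group by a fixed binary tree that respects their order, so that every inner node now has two or four children. The domain $G_s$ consists of the leaf orders obtained by choosing, independently at each node, either order of two children or an order from $F$ of four children.

For $B\subseteq[N]$, let $b_s(B)$ be the number of nodes of the $K$-ary tree at which $B$ meets all four groups.

**Proposition 3.** *$G_s$ is a Condorcet domain containing both monotone orders. For non-empty $B$,*
$$|G_s(B)|=2^{|B|-1}(9/8)^{b_s(B)}.$$
*Adding one element to $B$ increases $b_s(B)$ by 0 or 1.*

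*Proof.* Consider a triple at its lowest common ancestor. If it meets three children, it inherits a never condition from $F$. Otherwise one member is never between the other two. The monotone orders occur because $1234,4321\in F$.

A node at which $B$ meets $i\ge1$ children contributes a factor $2^{i-1}$, times $9/8$ if $i=4$. The numbers $i-1$ sum to $|B|-1$, which gives the formula.

A new element can supply the fourth group only at its lowest ancestor that already has an element of $B$ below it. ∎

A fixed set may have $b_s(B)=0$, and a large set may have $b_s(B)$ much smaller than $|B|$. We overcome this by dividing the set at random into parts of many different densities.

A *label* is a triple $(s,i,j)$, where $s$ is a split, $0\le i\le 3d$ and $j\in[2^i]$. Give each element an independent random label, choosing $(s,i,j)$ with probability $1/(\Lambda2^i)$, where
$$\Lambda=(3d+1)\binom{K-1}{3}\le4dK^3 .$$
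There are at most $2K^3Q$ labels. Let $B_{s,i,j}$ be the set of elements of $B$ with label $(s,i,j)$, and put $b(B)=\sum_{s,i,j}b_s(B_{s,i,j})$.

**Proposition 4.** *Let $\alpha=1/(256K^5)$. If $d$ is large, then $\mathbb E\,b(B)\ge\alpha(|B|-Q)$ for every $B\subseteq[N]$.*

*Proof.* Cut $B$ into consecutive parts of size $Q$, discarding fewer than $Q$ elements. For a given label and node, at most one part meets all four groups. It therefore suffices to prove $\mathbb E\,b(B)\ge\alpha Q$ when $|B|=Q$.

For a node $v$ of the $K$-ary tree, let $\mu(v)$ be the number of elements of $B$ below $v$. For an inner node, let $w(v)$ be the fourth largest value of $\mu$ among its children. Choose a uniformly random element of $B$, and let $H(v)$ be the entropy of the child containing it, given that it lies below $v$. By the chain rule,
$$\sum_v\mu(v)H(v)=Q\log Q=3dQ,$$
where sums run over inner nodes.

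Two bits suffice to say whether the child is one of the three heaviest, and if so which. The other children hold at most $Kw(v)$ elements. Hence $\mu(v)H(v)\le2\mu(v)+Kw(v)\log K$. Since $\sum_v\mu(v)=dQ$, we obtain
$$\sum_v w(v)\ge \frac{dQ}{K\log K}.$$

For $M\ge1$, the nodes with $\mu(v)\ge M$ form a tree with at most $Q/M$ leaves. Every node with $w(v)\ge M$ is a branching node of this tree, so there are at most $Q/M$ such nodes. Thus the nodes with $w(v)<\Lambda$ contribute at most $\sum_{M\le\Lambda}Q/M=O(Q\log d)$ to $\sum_v w(v)$. For large $d$, the other nodes contribute at least $dQ/(2K\log K)$.

Let $w(v)\ge\Lambda$. Choose $i$ with $\Lambda2^i\le w(v)<\Lambda2^{i+1}$, and a split $s$ that separates the four heaviest children of $v$. Note that $i\le3d$. For each $j\in[2^i]$, the set $B_{s,i,j}$ meets each of these four children with probability more than $1/2$, independently. So $v$ contributes at least $2^i/16\ge w(v)/(32\Lambda)$ to $\mathbb E\,b(B)$. Summing over $v$ gives the result. ∎

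### 3.2 Domains on a grid

*Proof of Theorem 1.* Choose $K\ge9$ with $K^\varepsilon\ge9$, and let $d$ be minimal with $N^2\ge n$. We build a domain on the grid $[N]^2$.

For each $a\in[d^2]$, partition the grid into lines on which $y+ax$ is constant. There are at most $(d^2+1)N$ such lines, and we identify each with a subset of $[N]$ through the coordinate $x$. Label all points at random as above, independently for each $a$. An *$a$-class* consists of the points of one line that have one label.

List the $a$-classes by increasing $y+ax$, breaking ties in a fixed way. Let $D_a$ consist of all orders that rank the classes one after another in this sequence, and order each class with label $(s,i,j)$ by any restriction of an order from $G_s$. Put $D=\bigcup_aD_a$.

*The domain is Condorcet.* Let $\pi_a^-\in D_a$ order every class by decreasing $x$, and let $\pi_a^+\in D_a$ order every class by increasing $x$. Along the sequence $\pi_1^-,\pi_1^+,\pi_2^-,\pi_2^+,\dots$ each pair changes its order at most once. Indeed, two points with the same $x$ never change, and any other pair can change only from decreasing to increasing $x$. Among any three of these orders the middle one is therefore the majority order, so they form a Condorcet domain.

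Suppose that a triple is not contained in any class. Then every order in $D_a$ agrees on it with $\pi_a^-$ or $\pi_a^+$, so it satisfies a never condition. Suppose instead that it lies in an $a$-class with split $s$. For $a'\ne a$, the domain $D_{a'}$ orders it monotonically in $x$. Hence all its orders come from $G_s$, and again it satisfies a never condition.

*The domain is abundant.* Let $A$ be a set of $k\ge9^dN$ points, and let $Y_a$ be the sum of $b(A\cap\ell)$ over the lines $\ell$ for $a$. The number of $a$-classes is $O(d^28^dN)=o(k)$. Propositions 3 and 4 give, for large $d$,
$$|D_a(A)|\ge2^{k-o(k)}(9/8)^{Y_a},\qquad \mathbb EY_a\ge\alpha k/2 .$$

Changing one label lowers one term $b_s$ by at most 1 and raises another by at most 1. So McDiarmid's inequality gives $\Pr(Y_a\le\alpha k/4)\le\exp(-\alpha^2k/8)$. The $Y_a$ are independent. Hence the probability that some $A$ has $Y_a\le\alpha|A|/4$ for all $a$ is at most
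$$\sum_{k\ge9^dN}K^{2dk}\exp(-\alpha^2d^2k/8),$$
which is less than 1 for large $d$.

For some labelling we therefore have $|D(A)|\ge(2+c)^{|A|}$ whenever $|A|\ge9^dN$, where $2+c=2(9/8)^{\alpha/5}$. Restrict $D$ to any $n$ points. Since $9^dN\le(K\sqrt n)^{1+\varepsilon}\le n^{1/2+\varepsilon}$ for large $n$, the theorem follows. ∎

## 4 Clusters of alternatives

The next theorem shows that no construction improves on the exponent given by the grid.

**Theorem 2.** *For every $\varepsilon>0$ there is $k_0$ such that, if $k\ge k_0$ and $n\ge k^{2+\varepsilon}$, every Condorcet domain $D$ on $n$ alternatives has a set $A$ of $k$ alternatives with $|D(A)|\le(2+\varepsilon)^k$.*

The proof occupies this section and the next. We may assume that $D$ is maximal and unitary. We use constants $t\ge6$, $\zeta$, $\eta$ and $T$, chosen in this order, each depending only on $\varepsilon$ and the earlier ones. Asymptotic notation refers to $k\to\infty$, uniformly in $n$ and $D$.

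### 4.1 Common refinements

Put $L=\lceil k\log k\rceil$. A *slicing* is a partition of $X$ into at most $L$ intervals of some order in $D$.

The next proposition is the source of the exponent 2. For $r=3$, a bound $O(L^2)$ also follows from the theorem of Klazar and Marcus (2007) on pattern-avoiding arrays. Deleting extreme entries, as we do below, is a standard device in that area.

**Proposition 5.** *The common refinement of $r\ge2$ slicings has at most $6^{r-2}L^2$ parts.*

*Proof.* The case $r=2$ is clear, so let $r\ge3$. Number the intervals of each slicing from first to last. The parts then form a set $V\subseteq[L]^r$. An *$i$-line* is a maximal subset of $V$ whose points agree outside coordinate $i$. By induction there are at most $6^{r-3}L^2$ of them for each $i$.

For $i=1,2,3$, delete the largest point of every $i$-line, and call the remaining set $V'$. From each of these lines then delete its smallest point in $V'$. If $|V|>6^{r-2}L^2$, some point $p$ survives.

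Starting at $p$, we can decrease any of the first three coordinates to reach a point of $V'$, and then increase any other of them to reach a point of $V$. So there are alternatives $x,y,z$ whose first three coordinates differ from those of $p$ with signs
$$(-,0,+),\qquad(0,+,-),\qquad(+,-,0).$$
The first three orders rank them as $xyz$, $zxy$ and $yzx$, a contradiction. ∎

For partitions $\mathcal F,\mathcal A$ of $X$, let $H(\mathcal F\mid\mathcal A)$ denote conditional entropy for a uniformly random alternative.

**Proposition 6.** *Let $\beta=3+12/\varepsilon$, and let $\mathcal E$ be the slicing of $e$ into $L$ nearly equal intervals. There is a refinement $\mathcal A$ of $\mathcal E$ with $o(n)$ parts such that $H(\mathcal F\mid\mathcal A)\le\beta$ for every slicing $\mathcal F$.*

*Proof.* Start with $\mathcal E$, and refine by a slicing that violates the bound as long as one exists. When $r$ slicings have been used, the entropy of the partition is at least $(r-1)\beta$. By Proposition 5 it is at most $3r+2\log L$. So the process stops with $r\le(\varepsilon/6)\log L+O(1)$, and the number of parts is $O(L^{2+\varepsilon/2})=o(n)$. ∎

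### 4.2 Generic subsets

**Definition 2.** Let $I$ be a subset of a linearly ordered set $\Omega$. A *gap* of $I$ is a closed interval $[u,v]$ of $\Omega$ with $u<v$ in $I$.

We call $I$ *generic* for a set $E\subseteq\Omega$ if $E$ is disjoint from $I$ or meets every gap. We call $I$ *generic* for a set $E$ of increasing pairs if $E$ contains no pair from $I$, or meets $[u,v]\times[u',v']$ for all $u<v<u'<v'$ in $I$.

We need a random set that is likely to be generic for $E$, even when $E$ may depend on one of its elements. The construction is related to random sequences with nearly indistinguishable subsequences, as studied by Jakobsen et al. (2016).

**Proposition 7.** *Given $t\ge6$ and $\eta>0$, there are $T$, a random $t$-set $I\subseteq[T]$, and random sets $W(E)\subseteq I$, one for each set $E$ of elements or of increasing pairs, such that:*

1. *$\Pr(x\in I)\le2t/T$ for every $x$.*
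2. *If $I$ is not generic for $E$, then $|I\setminus W(E)|\le5$.*
3. *$\sum_x\max_E\Pr(x\in W(E))\le\eta$.*

*In particular, $I$ is generic for any fixed $E$ with probability at least $1-\eta$.*

*Proof.* Identify a set $E$ of elements with the set of increasing pairs whose first entry lies in $E$. For a $(t+3)$-set $U\subseteq[T_0]$, let $I$ be $U$ without its first element and its last two.

A *box* is a product $[u,v]\times[u',v']$ with $u<v<u'<v'$ in $U$. Two boxes are *adjacent* if they differ by moving one endpoint to a neighbouring element of $U$. A *defect* of $E$ is a pair of adjacent boxes exactly one of which meets $E$. It involves five elements of $U$. Let $W(E)$ consist of those $x\in I$ for which some defect does not involve $x$.

If $I$ is not generic for $E$, then some box meets $E$ and some box does not. Adjacency connects all boxes, so there is a defect. This proves point 2.

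Let $(E_x)_{x\in[T_0]}$ be any random family of sets. Colour each 5-subset of $[T_0]$ by five numbers: for each member $x$, the probability that $E_x$ meets the box formed by the other four, rounded down to a multiple of $\theta$. If $T_0$ is large in terms of $t$ and $\theta$, Ramsey's theorem gives a monochromatic $U$.

Take $x\in U$ and two adjacent boxes not involving $x$. One box contains the other, and $x$ has the same rank in the two corresponding 5-sets. So the boxes form a defect of $E_x$ with probability at most $\theta$. With $\theta=\eta/(8(t+3)^5)$, the expected number of $x$ with $x\in W(E_x)$ is at most $\eta$.

By the minimax theorem, some random $U$ achieves this bound against every fixed family $(E_x)$. This is point 3. Finally, put $T=2T_0$ and translate $U$ by an independent uniform element of $[T_0]$. This preserves points 2 and 3 and gives point 1. ∎

From each part of $\mathcal A$, remove disjoint homogeneous $T$-sets as long as possible. By Ramsey's theorem only boundedly many alternatives remain in each part. Among the removed sets, those of the most common colour therefore cover at least $n/7$ alternatives. Call these sets *blocks*.

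A *random cluster* is obtained by choosing a uniformly random block, and then a $t$-subset of it according to Proposition 7. It contains a given alternative with probability at most $14t/n$. Gaps of a cluster are always taken inside its block.

**Proposition 8.** *If $\eta$ is small enough in terms of $\varepsilon$, $t$ and $\zeta$, then for every slicing a random cluster meets three or more intervals with probability at most $\zeta$.*

*Proof.* Call an interval *heavy* for a part of $\mathcal A$ if it contains at least a fraction $1/h$ of that part. By Proposition 6 and Markov's inequality, at most $\beta n/\log h$ alternatives lie in an interval that is not heavy for their part. So, except with probability $14t\beta/\log h+h\eta$, the cluster meets only heavy intervals and is generic for their traces on its block. Choose $h$, and then $\eta$, to make this probability at most $\zeta$.

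Suppose that such a cluster meets three intervals. Then every gap meets all three. By Proposition 2(2), the elements of the block in these intervals form two sequences, along each of which the interval changes at most twice in the natural order. There are at least five gaps between consecutive elements of the cluster, so one of them contains no change. That gap meets at most two of the three intervals, a contradiction. ∎

## 5 A ceiling for the growth rate

Put $m=\lceil k/t\rceil$ and $q=\lceil m/t\rceil$, and choose $m$ independent random clusters. We will show that their union carries few orders.

### 5.1 Properties of the sample

Call a cluster *crowded* if another cluster lies in the same interval of $\mathcal E$. The clusters that are not crowded are linearly ordered by $<$.

A *knot* in an order is a subsequence
$$b\;c\;a\;b'\;c'\;a'\;b''$$
in which $b,b',b''$ lie in one cluster, called the *centre*, while $a,a'$ lie in clusters entirely smaller than the centre and $c,c'$ lie in clusters entirely larger.

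Let $I,J$ be clusters in different blocks. For two fixed elements of $J$, classify the elements of the block of $I$ by the set of orders that $D$ induces on the resulting triple. For one fixed element of $J$, classify the increasing pairs of that block in the same way. These classes are the *tests* from $J$. There are at most $64t^2$ of them, and they depend only on $J$ and the block of $I$. The pair $\{I,J\}$ is *generic* if each cluster is generic for every test from the other.

Two clusters are *in contact* in a word if each has at least six elements adjacent to an element of the other.

**Proposition 9.** *For suitable $\zeta$ and $\eta$, the following hold with probability $1-o(1)$.*

1. *The clusters lie in distinct blocks, and at most $q$ are crowded.*
2. *No order in $D$ has $q$ knots that use pairwise disjoint sets of clusters.*
3. *There are no $q$ disjoint non-generic pairs of clusters that are all in contact in the restriction of one order of $D$ to these $2q$ clusters.*

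*Proof.* A block is repeated with probability $O(m^2/n)=o(1)$. The expected number of crowded clusters is $O(m^2/L)=o(m)$. This gives point 1.

Suppose that $\sigma$ violates point 2. Let $S$ consist of the elements $a,c,a',c'$ of the $q$ knots, and let $\pi=\pi(\sigma|_S)$ be given by Proposition 1(1). Each consecutive pair in a knot either lies in $S$ or is not an inversion of $\sigma$. Hence every knot is also a subsequence of $\pi$. Cutting $\pi$ after each element of $S$ gives a slicing in which all $q$ centres meet at least three intervals.

There are at most $2^m$ choices for which clusters are centres. Fix one, and reveal all other clusters. There are then at most $2^{mt}C^{mt}$ choices of $S$ and $\sigma|_S$, and each determines the slicing. By Proposition 8, point 2 fails with probability at most $2^m(2C)^{mt}\zeta^q$. This is $o(1)$ for $\zeta=(8C)^{-t^2}$.

For point 3, condition on the blocks, assumed distinct, and suppose that $\sigma$ is a violating order. Name each pair $(I,J)$ so that $I$ is not generic for some test $E$ from $J$. By Proposition 7(2), some $x\in W(E)$ is adjacent to some $y\in J$. Take $x$ and $y$ as representatives. The restriction of $\sigma$ to the $2q$ representatives determines the pairing, since the pairs occupy positions $(1,2),(3,4),\dots$

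There are at most $3^m$ ways to choose which blocks play the two roles. For each choice of representatives in these blocks, there are at most $C^{2q}$ orders, and hence at most that many pairings. For given paired representatives $x,y$, the required event has probability at most
$$\Pr(y\in J)\cdot64t^2\max_E\Pr(x\in W(E)),$$
and these events are independent for different pairs. Summing over representatives and using Proposition 7(3), the failure probability is at most $3^m(64C^2t^3\eta)^q$. This is $o(1)$ if $\eta$ is small enough. ∎

Fix a sample with these properties, and let $A'$ be the union of its clusters. A *run* in a word is a maximal interval of elements from one cluster.

**Proposition 10.** *For every $\sigma\in D$ we can delete at most $8q$ clusters, and cut the rest of $\sigma|_{A'}$ into at most $7m+1$ segments, so that:*

1. *Each segment meets at most two clusters.*
2. *If a segment has more than 32 runs, its two clusters form a generic pair.*
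3. *If the blocks are caterpillars, each cluster is monotone on each segment.*

*Proof.* Delete the crowded clusters. Then delete the clusters used by a maximal family of knots on disjoint sets of clusters. At most $6q$ clusters have been deleted, and no knot remains.

For a remaining cluster $I$, write $0$ for its elements, $-$ for elements of smaller clusters and $+$ for elements of larger clusters. The resulting word has no subsequence $0,+,-,0,+,-,0$. Match this pattern greedily from the left, and cut before each matched letter. This makes at most six cuts, and every resulting part misses one of the three letters.

Make these cuts for all clusters. A segment meeting three clusters would contain all three letters for the middle one, so point 1 holds. In the caterpillar case, also cut after the innermost element of each cluster. This gives point 3.

Two clusters sharing a segment with more than 32 runs are in contact. Delete a maximal family of disjoint non-generic pairs that share such a segment. By Proposition 9(3) this removes at most $2q$ clusters. Each segment is either unchanged or now meets at most one cluster, which gives point 2. ∎

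### 5.2 Counting the orders

Fix such a decomposition for each $\sigma\in D$, and divide the segments into *pieces*. A segment with at most 32 runs is divided into its runs. Any other segment is divided into its first 16 runs, its last 16 runs, and one remaining piece called its *middle*. *Mark* the first and last element of every piece that is not a middle.

The *record* of $\sigma$ consists of:

- the deleted clusters, with the order and positions of their elements in $\sigma|_{A'}$;
- the boundaries of the segments and pieces, and which pieces are middles;
- the marked elements and their order;
- if the blocks are peak-pit, the set of elements in each middle.

For large $k$ there are $O(m)$ deleted elements, pieces and marked elements, with absolute implied constants. A set of $O(m)$ elements or positions out of $mt$ can be chosen in $t^{O(m)}$ ways. By Raz's theorem, such a set of elements carries $C^{O(m)}$ orders. The marked elements identify the two clusters of each middle. In the peak-pit case, the part of a cluster in a middle is a difference of two initial segments, so it has $t^{O(1)}$ possibilities by Proposition 2(3). Altogether there are at most $t^{\kappa m}$ records, where $\kappa$ is an absolute constant.

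Interleaving two clusters costs up to one bit per element, and so does ordering a cluster internally. The next proposition shows that no element incurs both costs.

**Proposition 11.** *Let $\sigma,\sigma'\in D$ have the same record, and consider a middle with clusters $I$ and $J$. The elements of $I$ in this middle form the same sequence in $\sigma$ and in $\sigma'$.*

*Proof.* The pair $\{I,J\}$ is generic. Within the segment, each of the two clusters has eight runs before the middle and eight after it, and all these runs contain marked elements.

*Case 1: the blocks are peak-pit.* The set of elements in the middle is recorded. Suppose that two of them, $x,w\in I$, occur in opposite orders in $\sigma$ and $\sigma'$. Let $y$ be the first element of $J$ after the middle. It is marked, so both $xwy$ and $wxy$ occur in $D$.

Take eight marked elements of $J$ before the middle, and let $P,P'$ be the initial segments of $\sigma,\sigma'$ ending with the last of them. In the natural order these elements determine seven consecutive gaps. By Proposition 2(3), one of these gaps lies in $P\cap P'$, so all its elements precede $x$ and $w$ in both orders. By genericity, this gap contains an element in the same class as $y$ with respect to $x,w$. Hence $yxw$ and $ywx$ also occur in $D$. A triple carries at most four orders, so $y$ is never between $x$ and $w$.

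In $\sigma$, at least five elements of $I$ precede $y$ and at least five follow it. By Proposition 2(3), some gap of $I$ lies entirely before $y$ and another lies entirely after $y$. These gaps are disjoint. By genericity, some pair with one element in each gap is in the same class as the pair $\{x,w\}$ with respect to $y$. But $y$ lies between the members of that pair in $\sigma$, a contradiction.

*Case 2: the blocks are caterpillars.* Both clusters are monotone on the segment, in directions determined by the marked elements. So it suffices to show that the middle contains the same elements of $I$ in both orders. The argument is unchanged if all orders are reversed, so assume that $I$ runs from outer to inner elements. We use Proposition 2(4) throughout.

Let $x_0$ be the last element of $I$ before the middle, $x$ the first after it, and $x_1$ the last in the segment. All three are marked. Suppose that $w\in I$ lies between $x_0$ and $x$ in $\sigma$ but not in $\sigma'$. In $\sigma'$ the element $x_0$ precedes $x$, and hence precedes $w$. So $w$ follows $x$ in $\sigma'$.

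Take $\tau,\tau'$ from Proposition 1(2). Both order the marked elements as $\sigma$ does, and both have $x_0$ before $w$. In $\tau$ the element $w$ precedes $x$. In $\tau'$ it follows $x$, and hence follows $x_1$.

Let $Z$ be the set of elements of the block of $J$ that follow $w$ in $\tau$ and precede $w$ in $\tau'$. By Proposition 1(2), an element $y$ of this block lies in $Z$ exactly when $w$ is never between $x$ and $y$ in $D$. Thus $Z$ and its complement are unions of tests from $I$.

Choose marked elements $y_1,\dots,y_7$ of $J$ in the segment, in order of appearance, with $y_1,\dots,y_5$ before $x_0$ and $y_6,y_7$ between $x$ and $x_1$. Then $y_1\notin Z$ and $y_6\in Z$. By genericity,
$$\text{every gap of } J \text{ meets both } Z \text{ and its complement.}\tag{1}$$

Suppose first that $y_1$ is the innermost of the seven. In $\tau$ the element $y_2$ follows $y_1$, so it follows every other element of the gap with endpoints $y_1,y_2$. This whole gap then precedes $w$ in $\tau$ and misses $Z$, contrary to (1).

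So $y_1$ is the outermost. By (1), choose $z\in Z$ in the gap with endpoints $y_1,y_2$, and $z'\in Z$ in the gap with endpoints $y_3,y_4$. In $\tau$ both follow $w$, and hence follow $y_5$. If both preceded $y_5$ in $\tau'$, Proposition 1(2) would imply that $y_5$ is never between them. This contradicts Proposition 2(4). So one of them, call it $z^*$, follows $y_5$ in $\tau'$.

Let $u$ be any element of the gap with endpoints $y_6,y_7$. In $\tau$, it equals or follows $y_6$, so it follows $w$. In $\tau'$, the element $z^*$ follows $y_5$ and is further out than both $y_5$ and $u$. Hence $u$ precedes $z^*$, which precedes $w$. Thus $u\in Z$, and the whole gap lies in $Z$, contrary to (1). ∎

*Proof of Theorem 2.* Fix a record. By Proposition 11, it determines the two sequences that are interleaved in each middle. The order on $A'$ is therefore determined by the interleaving in each middle, together with the order, for each undeleted cluster, of its elements outside the middles.

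A middle of length $\ell$ has at most $2^\ell$ interleavings. By Proposition 2(1), a set of $\ell$ elements of one cluster has at most $2^\ell$ orders. No element is counted twice, so
$$|D(A')|\le2^{mt}\,t^{\kappa m}=\bigl(2t^{\kappa/t}\bigr)^{mt}.$$

Since $\kappa$ is absolute, we can choose $t$ at the outset so that $2t^{\kappa/t}\le2+\varepsilon/2$. As $k\le|A'|=mt<k+t$, any $k$-subset of $A'$ carries at most $(2+\varepsilon)^k$ orders when $k$ is large. ∎

## 6 Conclusion

Let $a(n,k)$ be the largest $s$ for which some Condorcet domain on $n$ alternatives is $(k,s)$-abundant. Black's domain gives $a(n,k)\ge2^{k-1}$. For fixed $\gamma$, Theorems 1 and 2 therefore give
$$\liminf_{k\to\infty}a(\lceil k^\gamma\rceil,k)^{1/k}>2\quad\text{if }1\le\gamma<2,
\qquad
\lim_{k\to\infty}a(\lceil k^\gamma\rceil,k)^{1/k}=2\quad\text{if }\gamma>2 .$$
So Black's domain has the optimal growth rate of local diversity above the quadratic scale, and is exponentially far from optimal below it.

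Our constant $c(\varepsilon)$ is small and tends to zero with $\varepsilon$, and the proofs leave the critical case open.

**Problem 1.** Does $a(k^2,k)^{1/k}$ tend to 2?
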